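# A SHARP LINEAR SAMPLE THRESHOLD FOR QUANTIZED COMPONENT ANALYSIS WITH UNIFORM INPUTS AND A SEPARATED BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown linear mixture of $n$ components with $M$ equally spaced levels can be identified from its $M^n$ constellation points, provided that the basis maps distinct input differences to distinct vectors. We determine how many random observations are needed when nothing else is assumed about the basis. For fixed $M$, independent uniform inputs and no noise, the minimax number is $(\kappa+o(1))n$, where $\kappa=\log(2M-1)/\log(2-1/M)$. For binary components this is about $2.71\,n$. Above the threshold, one decoder succeeds with high probability for every such basis, even with a single sensor. Below it, every decoder fails with high probability on some such basis. We also find the exact constant under a hierarchy of stronger separation conditions. The results are information-theoretic: the decoder is not computationally efficient.

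**Index Terms**— quantized matrix factorization, blind source separation, sample complexity, sumsets, entropy

## 1. INTRODUCTION

A receiver that listens to several digital transmitters sees points of a constellation generated by unknown basis vectors. Recovering those vectors and the transmitted symbols is a matrix factorization problem in which one factor is quantized. When sensors are fewer than components, linear algebra cannot solve it, and the discreteness of the inputs has to be used.

Diamantaras, Papadimitriou and Goulianas [1] solved this problem under one deterministic condition on the basis: distinct differences of input vectors must have distinct images. The basis vectors are then the most frequent differences of constellation points. Their method needs all $M^n$ points, which takes about $nM^n\log M$ uniformly random observations. They single out the range between $n$ and $M^n$ distinct points as the interesting one, and treat its upper endpoint.

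We show that, for uniform inputs, their condition already brings the number of observations down to a constant multiple of $n$, and we find the constant. The main step is an entropy inequality. Roughly, it says that one observation reveals at least a fraction $1/\kappa$ of the uncertainty in one basis vector, whatever the prior distribution of the basis.

### 1.1. Relation to prior work

Behr and Munk [2] characterize identifiability for general finite alphabets, including the case of one sensor. Their explicit sufficient condition requires $n$ prescribed input vectors to occur, which takes exponentially many uniform samples. The binary factorization methods of [3, 4] need a basis of full column rank, hence at least $n$ sensors.

The binary single-sensor problem is known in cryptography as the hidden subset sum problem. Nguyen and Stern [5] attack it by lattice reduction, and Coron and Gini [6] give a provable polynomial-time algorithm. These results concern random weights modulo a large integer. We know of no earlier linear sample bound that holds for every basis satisfying the condition of [1], or of an earlier determination of the constant.

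Our proof uses the sharp sumset inequality of Gonçalves and Radchenko [7]. The case $M=2$ is classical [8], and the case of two summands with $M=3$ is in [9]. We also use the entropic sumset calculus of [10, 11, 12], including the conditionally independent copies of [12]. Revealing a few labels to weaken correlations is a form of pinning [13]. Exchanging observations one at a time for revealed coordinates resembles the comparison with erasure channels in [14]. Lemma 4 is a variant of the Friedgut–Kalai–Naor theorem [15], and the example in Section 4 resembles learning with errors [16].

## 2. PROBLEM FORMULATION

Let $\mathcal A=\{0,\dots,M-1\}$ with $M\ge2$. We observe

$$x(k)=Cs(k)+b\in\mathbb R^m,\qquad k=1,\dots,K,\tag{1}$$

where the inputs $s(k)$ are independent and uniform on $\mathcal A^n$. The parameter $\theta=[C\ b]$, with $C=[c_1,\dots,c_n]$, is unknown. Let $X$ and $S$ have columns $x(k)$ and $s(k)$, and let $\bar S$ be $S$ with a row of ones appended. Then $X=\theta\bar S$.

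A *symmetry* of $\mathcal A^n$ permutes the coordinates and reflects some of them, $s_i\mapsto M-1-s_i$. It can be absorbed into $\theta$, since a reflection replaces $(c_i,b)$ by $(-c_i,\,b+(M-1)c_i)$. We write $[\theta]$ for the class of parameters obtained from $\theta$ in this way.

**Definition 1 (Separation).** *Let $h\ge1$ and $q=h(M-1)+1$. The basis $C$, or the parameter $\theta$, is $h$-separated if $Cd\ne0$ for every nonzero integer vector $d$ with all $|d_i|\le q-1$. Equivalently, $C$ is injective on $\{0,\dots,q-1\}^n$.*

For $h=1$ this says that the constellation points are distinct. For $h=2$ it is exactly condition (6) of [1]. The definition makes sense for basis vectors in any abelian group.

**Minimax Quantized Factorization:** Given $n$, $M$ and $h$, find the least $K$ for which a single, possibly randomized, decoder recovers $[\theta]$ from $X$ with high probability for every $h$-separated $\theta$.

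Throughout, $M$, $h$ and $\varepsilon>0$ are fixed and $n$ is large. Implied constants depend only on the fixed quantities, and $\tilde O$ also hides powers of $\log n$. Logarithms are natural.

## 3. ANALYSIS

**Theorem 1.** *In model (1), let $h\ge2$ and*

$$\kappa=\frac{\log q}{\log(q/M)}.$$

*(a) If $K\ge(\kappa+\varepsilon)n$, there is a decoder that, for every $m\geq 1$ and every $h$-separated $\theta$, returns $\theta$ and $S$ up to a common symmetry with probability $1-O(n^{-1/5})$.*

*(b) If $K\le(\kappa-\varepsilon)n$, then for every $m\ge1$ and every decoder there is an $h$-separated $\theta$ for which the decoder returns $[\theta]$ with probability at most $\exp(-\Omega(n^{3/2}))$.*

Part (a) does not rely on infinite precision. Let $\Delta(C)$ be the minimum of $\|Cd\|$ over the vectors $d$ in Definition 1.

**Theorem 2.** *In the setting of Theorem 1(a), let each observation be perturbed by a vector of norm at most $\xi$, which may depend on $\theta$ and $S$. Suppose that $\xi$ is known and $\xi\le e^{-n^5}\Delta(C)$. Then $S$ can still be recovered up to a symmetry with probability $1-O(n^{-1/5})$.*

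Sections 3.1–3.3 solve the problem in a finite group. Section 3.4 reduces the real problem to that case. Theorem 1(b) is proved in Section 4.

### 3.1. The information in one observation

In Sections 3.1–3.3, the basis vectors and the offset lie in $\mathbb Z_p$, where $p$ is a prime with $q^n<p\le e^{n^6}$. The parameter $\theta$ is random and independent of the inputs. Its law, the *prior*, is any distribution on $h$-separated parameters. For one observation $x=Cs+b$, put

$$t=I(\theta;x)=H(x)-n\log M.$$

Conditioning on side information that is independent of $s$ given $\theta$ replaces the prior by a posterior, and cannot increase $t$ on average. Inequalities that hold for all priors can therefore be applied conditionally and averaged.

Let $\alpha=\log q/\log M$, so that $1/\kappa=1-1/\alpha$. By [7, Corollary 2], for every $N$ and every $E\subseteq\mathcal A^N$,

$$|\underbrace{E+\dots+E}_{h}|\ge|E|^{\alpha},\tag{2}$$

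where the sum is taken in $\mathbb Z^N$. We also use two standard inequalities [10, 11, 12] for group-valued random variables:

$$H(U+V+Z)-H(U+V)\le H(U+Z)-H(U),\tag{3}$$

$$H(U-V)+H(Z)\le H(U-Z)+H(V-Z).\tag{4}$$

In (3) the three variables are independent. In (4) we only require $Z$ to be independent of the pair $(U,V)$. Indeed, submodularity gives $H(U-Z,V-Z)+H(U,V)\ge H(U,V,Z)+H(U-V)$.

**Lemma 1.** *Let $C$ be fixed and $h$-separated, and let $s$ have any law on $\mathcal A^n$. Let $Z,Z'$ be i.i.d. in $\mathbb Z_p$ and independent of $s$. Then*

$$\alpha H(s)\le H(Z)+h\,[H(Cs-Z)-H(Z)]+h\,[H(Z'-Z)-H(Z)].$$

PROOF. By continuity, assume that the law of $s$ has rational probabilities. Let $H^*$ be the maximum of $H(s^1+\dots+s^h)$ over all couplings of $h$ copies of $s$.

Let $E\subseteq(\mathcal A^n)^N$ be the set of sequences whose empirical law is that of $s$. Along suitable $N\to\infty$ we have $|E|=e^{NH(s)-o(N)}$. The empirical law of any member of $E+\dots+E$ is the law of the sum under some coupling. Counting types gives $|E+\dots+E|\le e^{NH^*+o(N)}$. Hence (2) yields $H^*\ge\alpha H(s)$.

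Take a maximizing coupling, independent of $Z,Z'$, and put $W_i=C(s^1+\dots+s^i)$ and $W_0=0$. Applying (4) and then (3),

$$\begin{aligned}H(Z'-W_i)&\le H(Z'-W_{i-1}-Z)+H(Cs-Z)-H(Z)\\&\le H(Z'-W_{i-1})+[H(Z'-Z)-H(Z)]+[H(Cs-Z)-H(Z)].\end{aligned}$$

Sum over $i\le h$. Separation gives $H(Z'-W_h)\ge H(W_h)=H^*$. ■

**Lemma 2.** *Fix $0<\lambda<1/\kappa$. There is $\Gamma=\tilde O(1)$, with $\Gamma\geq 1$, such that for every prior and every $j$,*

$$\lambda H(c_j)\le I(\theta;x)+\Gamma\,I(c_j;x,s_j)+n^{-3}.$$

PROOF. Write $y=c_j$, $\sigma=s_j$, $v=H(y)$ and $\delta=I(y;x,\sigma)=I(y;x\mid\sigma)$.

*Step 1: a reversible walk.* Put $\omega=1$ if $\sigma<M-1$, and $\omega=-1$ otherwise. Let $x^+=x+\omega y$. Draw $y'$ as a conditionally independent copy of $y$ given $(\sigma,x^+)$, and set $x'=x^+-\omega y'$. Given $\sigma$, the pairs $(x,y)$ and $(x',y')$ are exchangeable.

Given $\sigma=a$, the pair $(y,x^+)$ has the law that $(y,x)$ has given $\sigma=a+\omega(a)$. The map $a\mapsto a+\omega(a)$ is at most two-to-one, so

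$$H(y'\mid\sigma,x,y)=H(y\mid\sigma,x^+)\ge v-2\delta.$$

Consequently $H(x'\mid x)\ge v-2\delta$ and $H(y,y'\mid\sigma,x)\ge2v-3\delta$.

Let $(y_1,y_2)$ be $(y,y')$ if $\omega=1$, and $(y',y)$ otherwise. Each $y_i$ has the law of $y$, and $x'-x=y_1-y_2$. Therefore

$$I(x'-x;x)\le I(y_1,y_2;\sigma,x)\le3\delta.$$

Now run a Markov chain $x_0=x,x_1,x_2,\dots$ whose transition law is that of $x'$ given $x$. Use fresh randomness, so that the chain depends on $(\theta,s)$ only through $x_0$. It is stationary and reversible. The entropies $u_r=H(x_r\mid x_0)$ are nondecreasing, and $u_1\ge v-2\delta$.

Let $U_i=x_i-x_{i-1}$. The chain rule and the Markov property give $I(U_1,\dots,U_r;x_0)\le\sum_iI(U_i;x_{i-1})\le3r\delta$. Hence

$$H(x_r-x_0)\le u_r+3r\delta.\tag{5}$$

Put $a_r=H(s\mid\theta,x_r)$. Since $H(x)=H(x_r)\ge H(x_r\mid\theta)=n\log M+u_r-a_r$, we have

$$t\ge u_r-a_r.\tag{6}$$

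*Step 2: a sharp bound when $u_r$ grows slowly.* Apply Lemma 1 conditionally on $(\theta,x_r)$, with $Z=x_{2r}$. The average conditional entropy of $Z$ is $u_r$.

By reversibility, $(Z',Z)$ has the same unconditional law as $(x_0,x_{2r})$. Thus the conditional entropies of $Cs-Z$ and of $Z'-Z$ are both at most $H(x_{2r}-x_0)\le u_{2r}+6r\delta$. This gives

$$\alpha a_r\le u_r+2h(u_{2r}-u_r+6r\delta).$$

Together with (6),

$$t+12hr\delta\ge u_r/\kappa-2h(u_{2r}-u_r).\tag{7}$$

*Step 3: a crude bound at every $r$.* Let $s'$ be a conditionally independent copy of $s$ given $(\theta,x_r)$. Put

$$W=x_r-Cs-b,\qquad W'=x_r-Cs'-b,\qquad d=s-s'.$$

By separation, $\theta$ and $W'-W=Cd$ determine $d$. Also $H(W,W'\mid\theta,s)=u_r+a_r$. Using (5) and (6),

$$I(s;d\mid\theta)\le2H(W)-u_r-a_r\le t+6r\delta.$$

Let $|d|$ be the number of nonzero entries of $d$. Each of them excludes at least one level of the corresponding entry of $s$. Hence

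$$I(s;d\mid\theta)\ge\mathbb E|d|\log\tfrac M{M-1}\ge\mathbb E|d|/M.$$

Comparing the law of $d$ with the distribution proportional to $n^{-4|d|}$ gives $H(d)\le4\,\mathbb E|d|\log n+2Mn^{-3}$. Since $a_r=H(d\mid\theta,x_r,s)\le H(d)$, inequality (6) yields

$$u_r\le5M\log n\,(t+6r\delta+n^{-3}).\tag{8}$$

*Step 4: choosing $r$.* Put $\beta=(1/\kappa-\lambda)/(2h)$. Let $J$ be the least integer with $(1+\beta)^J\ge5M\log n$, and let $R=2^J=\tilde O(1)$.

If $u_{2r}\le(1+\beta)u_r$ for some $r\in\{1,2,4,\dots,R/2\}$, then (7) gives $\lambda u_1\le t+12hR\delta$. Otherwise $u_R\ge(1+\beta)^Ju_1$, and (8) gives $u_1\le t+6R\delta+n^{-3}$. Since $v\le u_1+2\delta$, the lemma holds with $\Gamma=12hR+2$. ■

### 3.2. Identification with a few pilots

A *pilot* is an observation supplied together with its input vector. Let $L_i$ denote $i$ independent pilots, and let $X_k$ denote $k$ ordinary observations. Pilots appear only in the analysis.

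**Lemma 3.** *Fix $\rho>\kappa$ and put $K_0=\lceil\rho n+\sqrt n\rceil$. There is $\ell=\tilde O(1)$ such that $H(\theta\mid X_{K_0},L_\ell)\le2$ for every prior.*

PROOF. Choose $\lambda<1/\kappa$ with $\rho\lambda=1+\gamma>1$, and put $\mu=\lceil\rho\rceil$. Let $B_1,\dots,B_n$ be disjoint blocks of observations. Their sizes are drawn independently from $\{\lfloor\rho\rfloor,\mu\}$, with mean $\rho$. For $i\ge1$ define

$$v_j(i)=H(c_j\mid c_{<j},B_{>j},L_i),\qquad V(i)=\sum_{j=1}^nv_j(i),$$

$$F_j=H(\theta\mid c_{<j},B_{\ge j},L_i),\qquad I_j=I(\theta;B_j\mid c_{<j},B_{>j},L_i).$$

Expanding $H(\theta\mid c_{<j},B_{>j},L_i)$ in two ways gives $F_j+I_j=v_j(i)+F_{j+1}$. Since $C$ and one pilot determine $b$, we have $F_{n+1}=0$. Thus

$$0\le F_1=V(i)-\sum_jI_j.\tag{9}$$

Expand $I_j$ over the observations in $B_j$. Each term is conditioned on fewer than $\mu$ other members of the block. Replacing those members by $\mu$ pilots can only decrease the term. Hence

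$$I_j\ge\rho\,I(\theta;x\mid c_{<j},B_{>j},L_{i+\mu}).$$

Apply Lemma 2 under this conditioning. Since $(x,s_j)$ is part of one further pilot, the term $I(c_j;x,s_j)$ is at most $v_j(i+\mu)-v_j(i+\mu+1)$. Summing over $j$ and using (9),

$$(1+\gamma)V(i+\mu)\le V(i)+\rho\Gamma\,[V(i+\mu)-V(i+\mu+1)]+\rho n^{-2}.$$

Since $V$ is nonincreasing, it follows that

$$\gamma V(i+\mu+1)\le\rho\Gamma\,[V(i)-V(i+\mu+1)]+\rho n^{-2}.$$

So, as long as $V$ remains at least $1$, every $\mu+1$ pilots divide it by at least $1+\gamma/(2\rho\Gamma)$. Initially $V(1)\le n\log p\le n^7$. Therefore $V(\ell)\le1$ for some $\ell=O(\Gamma\log n)$ that does not depend on the prior.

By (9), $H(\theta\mid B_1,\dots,B_n,L_\ell)\le1$. By Chebyshev's inequality, the total size of the blocks is at most $K_0$ with probability at least $3/4$. Some such choice of sizes therefore has conditional entropy at most $2$. ■

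### 3.3. Removing the pilots

The pilots contain $\tilde O(n)$ bits of labels, too many to discard directly. We show that once $t$ is small, nearly all of these bits can be predicted from the observations, up to a symmetry.

An *input quadruple* $(s^1,s^2,s^3,s^4)$ is generated as follows. Draw $s^1,s^2$ independently and uniformly from $\mathcal A^n$. Then draw $(s^3,s^4)$ as a conditionally independent copy of $(s^1,s^2)$ given $s^1+s^2$. For $f:\mathcal A^n\to\mathcal A$, put

$$\operatorname{err}(f)=\Pr[f(s^1)+f(s^2)\ne f(s^3)+f(s^4)].$$

**Lemma 4.** *Outside a set of probability $O(\operatorname{err}(f))$, the function $f$ agrees with a constant, with some $s_i$, or with some $M-1-s_i$.*

PROOF. We may assume that $e=\operatorname{err}(f)$ is smaller than a suitable constant. The operator $\Pi f(s)=\mathbb E[f(s^3)\mid s^1=s]$ is positive semidefinite, and is the $n$-th tensor power of its one-dimensional version. For $g$ of mean zero,

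$$\mathbb E\big(g(s^1)+g(s^2)-g(s^3)-g(s^4)\big)^2=4\langle g,g\rangle-8\langle g,\Pi g\rangle.\tag{10}$$

In dimension one, the left side vanishes exactly when $g$ is affine. Apart from the eigenvalue $1$ of the constants, the eigenvalues are thus at most $1/2$, with equality only for the affine eigenfunction.

In dimension $n$, the eigenvalues on the orthogonal complement of the affine functions are therefore at most a constant less than $1/2$, which depends only on $M$. By (10), some $g=\beta_0+\sum_i\beta_is_i$ satisfies $\mathbb E(f-g)^2=O(e)$.

Since $f$ is integer-valued, $|\mathbb E\exp(2\pi\mathrm ig)|\ge1-O(e)$. Let $z_i$ be an integer nearest to $\beta_i$. By independence,

$$|\mathbb E\exp(2\pi\mathrm ig)|\le\exp\Big(-c\sum_i(\beta_i-z_i)^2\Big)$$

for some $c=c(M)>0$. So $\sum_i(\beta_i-z_i)^2=O(e)$, and the integer-valued variable $f-\sum_iz_is_i$ has variance $O(e)$. It consequently equals a fixed integer $z_0$ except with probability $O(e)$.

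Unless $z_0+\sum_iz_is_i$ is one of the listed functions, it leaves $\mathcal A$ with probability at least $M^{-2}$. To see this, fix all but one or two coordinates with nonzero coefficients. For small $e$ this is impossible. ■

Call a prior *symmetric* if it is invariant under all symmetries. Conditioning on ordinary observations preserves this property.

**Lemma 5.** *Let $3\log_2n\le\ell=\tilde O(1)$. Uniformly over symmetric priors,*

$$I([\theta];L_\ell)=\tilde O\big(n^{3/4}(1+t)\big).$$

PROOF. In this proof, $S$ and $X$ denote the inputs and outputs of the pilots. Let $\mathcal R$ be the multiset consisting of the $n$ rows of $S$ and their $n$ reflections. Given $([\theta],X,\mathcal R)$, the matrix $S$ is uniform on its orbit under the symmetries, and this orbit is determined by $\mathcal R$. Hence

$$I([\theta];L_\ell)=I([\theta];X,\mathcal R)\le\ell t+H(\mathcal R\mid X).\tag{11}$$

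Put $\eta=n^{-1/4}\sqrt{(\ell+4)(1+t)}$.

*Step 1: resampling a basis vector.* Let $x^1,\dots,x^4$ be the outputs for an independent input quadruple. The two pairs have the same sum, so submodularity gives

$$H(x^1,\dots,x^4)\le4H(x)-H(x^1+x^2).$$

By separation, $H(x^1,\dots,x^4\mid\theta)=4n\log M-H(x^1+x^2\mid\theta)$. The quadruple therefore carries at most $4t$ information about $\theta$. Thus $\Omega=(X,x^1,\dots,x^4)$ satisfies $I(\theta;\Omega)\le(\ell+4)t$.

By the chain rule, there is $k$ with $\sqrt n<k\le2\lceil\sqrt n\rceil$ and $I(c_k;\Omega\mid c_{<k})\le\eta^2$. Put $\pi=c_{<k}$ and $y=c_k$. Draw $y'$ from the law of $y$ given $\pi$, conditionally independently of everything else. By Pinsker's inequality,

$$(\pi,y,\Omega)\text{ and }(\pi,y',\Omega)\text{ are within }\eta\text{ in total variation.}\tag{12}$$

*Step 2: reading one component.* We construct a function $\phi$, with values in $\mathcal A$, such that

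$$\Pr[\phi(\pi,y,x)\ne s_k]=O(\eta).\tag{13}$$

Let $\tau_1,\dots,\tau_k$ be fresh independent uniform symbols, and put $g_0=H(s_1+\tau_1)-\log M$. By separation,

$$H\Big(x+\sum_{i\le k}\tau_ic_i\Bigm|c_{\le k}\Big)\ge H\Big(x+\sum_{i\le k}\tau_ic_i\Bigm|\theta\Big)=n\log M+kg_0.$$

Also $H(x\mid c_{\le k})\le n\log M+t$. By symmetry, the $k$ increments $H(x+\tau_ic_i\mid c_{\le k})-H(x\mid c_{\le k})$ are equal. By (3), their sum is at least $kg_0-t$.

For $w=x+\tau_kc_k$, this says that $I(\tau_k;w\mid c_{\le k})\ge g_0-t/k$. Since $I(\tau_k;w\mid\theta)=g_0$, we obtain

$$I(\tau_k;\theta\mid w,c_{\le k})\le t/k\le\eta^2.$$

Given $(w,\theta)$, the symbol $\tau_k$ is uniform on $\mathcal A\cap(\nu-\mathcal A)$, where $\nu=s_k+\tau_k$. These laws are distinct for the $2M-1$ values of $\nu$. Estimate $\nu$ by choosing among them the law nearest to that of $\tau_k$ given $(w,c_{\le k})$. By Pinsker's inequality, the error probability is $O(\eta)$.

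Now condition on $\tau_k=0$, an event of probability $1/M$ independent of $(\theta,s)$. Truncating the estimate to $\mathcal A$ gives (13).

*Step 3: the resampled vector also reads a component.* Consider the random function

$$f(s)=\phi(\pi,y',Cs+b),$$

which is determined by $(\theta,y')$. From (12) and (13),

$$\mathbb E\operatorname{err}(f)=O(\eta),\qquad\Pr[f(s^1)=f(s^2)]\le1/M+O(\eta).$$

For every $f$, the collision probability is at least $1/M$. In the constant case of Lemma 4 it is $1-O(\operatorname{err}(f))$. That case therefore has probability $O(\eta)$.

By Lemma 4, the expected disagreement between $f$ and the nearest coordinate or reflected coordinate is $O(\eta)$. Let $r'\in\mathcal A^\ell$ be the row obtained by applying $\phi(\pi,y',\cdot)$ to the entries of $X$. Then $r'$ belongs to $\mathcal R$ with probability $1-O(\ell\eta)$.

*Step 4: predicting the rows.* Let $\mathcal T=\mathcal T(\pi,X)$ consist of the $2n$ most likely values of $r'$ given $(\pi,X)$. Since $r'$ and $\mathcal R$ are independent given $(\pi,X)$,

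$$\Pr[r'\in\mathcal T]\ge\Pr[r'\in\mathcal R]\ge1-O(\ell\eta).$$

By (12) and (13), row $k$ of $S$ belongs to $\mathcal T$ with probability $1-O(\ell\eta)$. Symmetries of the coordinates $k,\dots,n$ preserve the joint law and fix $(\pi,X)$. So the same bound holds for each of these rows and for its reflection.

The expected number of equal pairs in $\mathcal R$ is at most $2n^2M^{-\ell}\le1$, and $k=O(n\eta)$. Hence $\mathcal R$ is obtained from $\mathcal T$ by $O(n\ell\eta)$ substitutions on average. Each substitution is described by $2\ell$ symbols, so

$$H(\mathcal R\mid\pi,X)=O(n\ell^2\eta).$$

Finally, $I(c_j;x,s_j)\le t+\log M$, so Lemma 2 gives $H(c_j)=\tilde O(1+t)$. Thus $H(\pi)=\tilde O(\sqrt n(1+t))$. Substituting both bounds in (11) proves the lemma. ■

The last ingredient is a robust form of the difference count in [1].

**Lemma 6.** *If $\theta,\theta'$ are $2$-separated and $[\theta]\ne[\theta']$, their output laws are at total variation distance at least $1/(4M)$.*

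PROOF. Let $P,P'$ be the two constellations. Suppose that $|P'\setminus P|<M^n/(4M)$.

For $d\in\mathcal A^n-\mathcal A^n$, the difference $Cd$ is realized by exactly $\prod_i(M-|d_i|)$ ordered pairs of $P$. For nonzero $d$ other than a signed unit vector, this is at most $(1-1/M)^2M^n$.

The vector $c'_j$ is realized $(1-1/M)M^n$ times in $P'$. It is therefore realized more than $(1-\frac3{2M})M^n\ge(1-\frac1M)^2M^n$ times in $P$. Hence $c'_j=\pm c_i$ for some $i$. By separation, distinct $j$ give distinct $i$.

After a symmetry, $C'=C$. Then $b'-b$ is realized $|P\cap P'|>(1-1/M)M^n$ times in $P$, which forces $b'=b$. ■

**Theorem 3.** *Let $h\geq 2$, let $p$ be a prime with $q^n<p\le e^{n^6}$, and let $K\ge(\kappa+\varepsilon)n$. There is a randomized decoder $\mathcal D_p$ that returns $[\theta]$ with probability $1-O(n^{-1/5})$ for every $h$-separated $\theta\in\mathbb Z_p^{n+1}$.*

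PROOF. Fix a prior. Symmetrizing it does not change the joint law of $[\theta]$ and the observations, so assume that it is symmetric. Take $K_0$ and $\ell\ge3\log_2n$ from Lemma 3, with $\rho=\kappa+\varepsilon/4$. Put

$$N=\lfloor\varepsilon n/4\rfloor,\qquad K_1=K_0+\ell+N,\qquad K_2=K_1+N\le K.$$

The sequence $t_k=I(\theta;x(k+1)\mid X_k)$ is nonincreasing.

Dropping the labels of the pilots in Lemma 3 gives $H(\theta\mid X_{K_0+\ell})\le2+\ell n\log M$. By the chain rule, $t_{K_1}=\tilde O(1)$.

Apply Lemma 5 to the posterior given $X_{K_1}$, and average. With fresh pilots $L_\ell$,

$$H([\theta]\mid X_{K_1})\le I([\theta];L_\ell\mid X_{K_1})+H(\theta\mid X_{K_1},L_\ell)=\tilde O(n^{3/4}).$$

Observations depend on $\theta$ only through $[\theta]$. A second use of the chain rule therefore gives $t_{K_2}=\tilde O(n^{-1/4})$.

Now $t_{K_2}$ is the mean relative entropy of the true output law with respect to the predictive law given $X_{K_2}$. By Pinsker's and Markov's inequalities, these laws are at total variation distance less than $1/(8M)$, except with probability $O(t_{K_2})$. By Lemma 6, at most one class is that close to the predictive law. Returning that class gives error probability $O(n^{-1/5})$.

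This bound is uniform over priors. There are finitely many parameters and finitely many deterministic decoders. Von Neumann's minimax theorem thus gives one randomized decoder that meets the bound for every parameter. ■

### 3.4. Real data

Let $\tilde X$ be the observed real matrix, with perturbation bound $\xi\ge0$. Put $D=n^{2n}$, and fix a prime $p$ between $e^{n^5}$ and $2e^{n^5}$.

**Algorithm 1 (Recovery from Short Integer Relations)**

1. Draw $i$ uniformly from $\{1,\dots,n^2\}$ and put $T=D^{2i}$.
2. Let $\mathcal W$ be the rational span of the vectors $w\in\mathbb Z^K$ with $\|w\|_1\le T$ and $\|\tilde Xw\|\le T\xi$.
3. Draw a row $z$ uniformly from $\mathcal W^\perp=\{z\in\mathbb Z_p^K: zw=0\text{ for all }w\in\mathcal W\cap\mathbb Z^K\}$.
4. Apply $\mathcal D_p$ to $z$. Use a representative of the returned class to label the entries of $z$, and output these labels as $S$.
5. If $\xi=0$, solve $X=\theta\bar S$ for $\theta$.

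PROOF OF THEOREMS 1(a) AND 2. We show that, with high probability, $z$ is an instance over $\mathbb Z_p$ with the same inputs $S$.

*Rank.* An affine subspace of dimension $r$ contains at most $M^r$ points of $\mathcal A^n$, since its projection on some $r$ coordinates is injective. Before $\bar S$ reaches rank $n+1$, the expected number of columns that fail to raise the rank is thus at most $\sum_{j\ge1}M^{-j}/(1-M^{-j})\le2$. Since $\kappa>1$, Markov's inequality shows that $\bar S$ has full row rank with probability $1-O(1/n)$. Assume this from now on. Every minor of $\bar S$ has absolute value at most $(n+1)!\,M^{n+1}\le D/(2n+4)$.

*Relations.* For $T'\ge1$, let $\Lambda_{T'}$ be the rational span of the vectors $a\in\mathbb Z^{n+1}$ with $\|a\|_1\le T'$ and $\|\theta a\|\le T'\xi$. We claim that

$$\bar S^{-1}(\Lambda_{T/D})\subseteq\mathcal W\subseteq\bar S^{-1}(\Lambda_{DT}).\tag{14}$$

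If $w$ is a generator of $\mathcal W$, then $\|\bar Sw\|_1\le(n+1)MT$ and $\|\theta\bar Sw\|\le2T\xi$. This gives the second inclusion.

For the first, Cramer's rule spans $\ker\bar S$ by integer vectors of $\ell_1$ norm at most $D/2$, and these lie in $\mathcal W$. Let $\zeta$ be a nonzero maximal minor of $\bar S$. For a generator $a$ of $\Lambda_{T/D}$, Cramer's rule also gives an integer vector $w$ with $\bar Sw=\zeta a$ and $\|w\|_1\le T/2$. Then $\|\tilde Xw\|\le|\zeta|T\xi/D+T\xi/2\le T\xi$, so $w\in\mathcal W$. This proves (14).

The chain $\Lambda_D\subseteq\Lambda_{D^3}\subseteq\cdots$ has at most $n+1$ strict inclusions. With probability $1-O(1/n)$ over $i$ alone, we therefore have $\Lambda_{T/D}=\Lambda_{DT}=:\Lambda$. In that case $\mathcal W=\bar S^{-1}(\Lambda)$.

*Reduction modulo $p$.* Define $\Lambda^\perp\subseteq\mathbb Z_p^{n+1}$ in the same way as $\mathcal W^\perp$. The map $\vartheta\mapsto\vartheta\bar S$ sends $\Lambda^\perp$ into $\mathcal W^\perp$. It is injective because $0<|\zeta|<p$.

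The integer points of a rational subspace form a direct summand of the integer lattice. Hence both spaces have dimension $n+1-\dim\Lambda$. It follows that $z=\vartheta\bar S$, where $\vartheta$ is uniform on $\Lambda^\perp$, whatever the full-rank $\bar S$ and the perturbation are.

*Separation.* Let $d$ be as in Definition 1, and put $\bar d=(d,0)$. Choose a basis $a_1,\dots,a_r$ of $\Lambda$ among the generators of $\Lambda_T$. If $\bar d\in\Lambda$, Cramer's rule bounds its coefficients in this basis by $nqT^n$. Then

$$\|Cd\|\le(n+1)nq\,T^{n+1}\xi<\Delta(C),$$

because $\log T\le4n^3\log n$. This contradicts the definition of $\Delta(C)$.

So $\bar d\notin\Lambda$, and some maximal minor of $[a_1,\dots,a_r,\bar d]$ is nonzero. Its absolute value is at most $nqT^n<p$. As a function of the last column, this minor defines an element of $\Lambda^\perp$ that does not vanish on $\bar d$. Thus $\vartheta\bar d$ is uniform on $\mathbb Z_p$. By a union bound, $\vartheta$ is $h$-separated except with probability $(2q)^n/p$.

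Theorem 3 now shows that Step 4 returns $S$ up to a symmetry, with probability $1-O(n^{-1/5})$. If $\xi=0$, full row rank makes the solution in Step 5 unique. ■

## 4. EXTREMAL EXAMPLE

The following family proves Theorem 1(b). We take $m=1$; for larger $m$, multiply it by a fixed nonzero vector. Put $a=\lceil\sqrt n\rceil$, $N=nq^{a+1}$ and $b=0$, and let

$$c_j=\begin{cases}q^{\,j-1},&j\le a,\\ u_j+Nq^{\,j-a-1},&j>a,\end{cases}\qquad u_j\in\{0,\dots,q^a-1\}.$$

Every member is $h$-separated. Indeed, suppose that $Cd=0$ with all $|d_i|\le q-1$. The terms that do not contain $N$ sum to less than $N$ in absolute value, so $\sum_{j>a}d_jq^{j-a-1}=0$. Examining the lowest nonzero digit shows that $d_j=0$ for $j>a$. The same argument then applies to $j\le a$.

Since $0<c_1<\dots<c_n$, the $q^{a(n-a)}$ choices of $u$ give distinct classes.

Each observation is the sum of $N\sum_{j>a}s_jq^{j-a-1}$ and an integer in $[0,nMq^a)$. Over the whole family, there are thus at most $(M^{n-a}\,nMq^a)^K$ possible data matrices.

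Draw $u$ uniformly. Each pair $(u,X)$ has probability at most $q^{-a(n-a)}M^{-nK}$. For each $X$, a deterministic decoder is correct for at most one $u$. The average success probability of any decoder, randomized or not, is therefore at most

$$\exp\{aK\log(q/M)-a(n-a)\log q+K\log(nM)\}.$$

For $K\le(\kappa-\varepsilon)n$, this is $\exp(-\Omega(n^{3/2}))$. ■

The example explains the constant. Each of about $n$ basis vectors hides $a\log q$ nats. The first $a$ components act as noise of entropy $a\log M$, so one observation reveals at most about $a\log(q/M)$ nats. Under the condition of [1], that is, for $h=2$, the constants are:

| $M$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $\kappa$ | 2.710 | 3.151 | 3.477 | 4.308 |

The hypothesis $h\ge2$ cannot be replaced by $h=1$. The bases $(1,M,\dots,M^{n-1})$ and $(1,M,\dots,M^{n-2},M^{n-1}+1)$, with $b=0$, are both $1$-separated. Their output laws are within $(M-1)M^{-n}$ in total variation, so $\Omega(M^n)$ observations are needed to tell them apart.

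## 5. CONCLUSIONS

For a fixed alphabet and independent uniform inputs, we have determined the minimax number of noiseless observations in quantized component analysis, to first order in $n$. Distinctness of the constellation points alone leaves this number exponential. The difference condition of [1] reduces it to $n\log(2M-1)/\log(2-1/M)$, for any number of sensors. Stronger separation lowers the constant to $\log q/\log(q/M)$, which tends to $1$ as $h$ grows.

Several questions remain open. The decoder comes from a minimax argument and is not efficient. We prove that it selects the true factorization, but not that no other factorization fits the same data. The perturbation allowed in Theorem 2 is exponentially small, so the threshold at practical noise levels is not determined. Nonuniform inputs are not covered.
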